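# The cost of variable transformation in a random-walk Metropolis algorithm for multinomial logit regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Geyer (2010) used a coordinatewise quadratic change of variable to obtain a geometrically ergodic random-walk Metropolis algorithm for the conjugate posterior of a multinomial logit model. We ask what this does to the rate of convergence. For a single table with $k$ cells, positive counts and $m$ identifiable coefficients, the transformed algorithm has spectral gap at most $\exp\{-cm/\log(ek/m)\}$, where $c$ is an absolute constant. This holds for every model matrix, all such data and every spherically symmetric proposal, and the order of the exponent cannot be improved in general. A bound of the same form holds for the isotropic polynomial transformations of Johnson and Geyer (2012). In contrast, when all counts are at least one, a linearly preconditioned algorithm without the transformation has a gap that is at least an inverse polynomial in the sample size. The proof shows that every $m$-dimensional polytope with $k$ facets has a vertex of solid angle at most $\exp\{-cm/\log(ek/m)\}$. For the saturated model with unit counts and normal proposals, we also prove a slowdown from typical distant starting points.

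## 1 Introduction

Geometric ergodicity says that a Markov chain converges at some geometric rate, but that rate may be too slow to be useful. Johnson and Geyer (2010) showed that a coordinatewise quadratic change of variable makes the posterior of a multinomial logit model satisfy the conditions of Jarner and Hansen (2000). Random-walk Metropolis for the transformed density is therefore geometrically ergodic. Johnson and Geyer (2012) did the same with isotropic transformations. Neither paper estimates the rate, and the first leaves undecided whether the untransformed algorithm is geometrically ergodic.

We ask whether the transformation improves the spectral gap for this model. For large models it does the opposite. Suppose the table has $k$ cells, each with count at least one, the sample size $n$ is bounded by a fixed power of the number $m$ of coefficients, and the model matrix is suitably orthonormalized. Then the untransformed algorithm has an inverse polynomial gap, while the transformed algorithm has gap at most $e^{-cm/\log m}$ for every spherically symmetric proposal. The effect is already severe in small models: for a saturated model with ten equal counts, the transformed gap is below $2\times10^{-10}$.

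The cause is geometric. Far from the mode, the contours of the posterior resemble the boundary of a polytope. The original log density is Lipschitz, so short steps are accepted even at the corners. After the transformation, essentially only downhill steps are accepted, and at a corner these fill a narrow cone. The main difficulty is to show that every model has a very narrow cone, although the transformation distorts different corners by different and unbounded amounts.

Several ingredients are known. Downhill cones appear in Jarner and Hansen (2000). That rejections limit the convergence rate goes back to Roberts and Tweedie (1996); see Brown and Jones (2025) for quantitative forms. That corners trap random walks in convex bodies is classical (Lovász and Vempala, 2006), and it motivates the choice of a ball in the transformation method of Brešar and Mijatović (2026). Bandeira et al. (2022) construct unimodal posteriors on which local samplers are exponentially slow from a cold start. Our upper bound on the gap applies to every member of a standard log-concave family, and the transformation itself causes it. In the other direction, Andrieu et al. (2024) give polynomial bounds for smooth targets, and Power (2026) extends them to steep potentials whose Hessian is bounded by a concave function of the gradient norm. Our lower bounds on gaps use the method of Andrieu et al.

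Section 2 recalls how acceptance probabilities control the gap. Section 3 proves the geometric result and the main theorem. Section 4 applies them to multinomial logit regression, compares the two algorithms, shows that the exponent is sharp, and treats typical starting points.

## 2 Acceptance Conditions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $Z$ is a standard normal vector in $\mathbb R^m$.

Let $\pi$ be a positive continuous density on $\mathbb R^m$. Let $P$ be the random-walk Metropolis kernel whose increment $\xi$ has a spherically symmetric density $q$, as in Johnson and Geyer (2010). Define
$$
\alpha(x)=\mathrm E\min\Big\{1,\frac{\pi(x+\xi)}{\pi(x)}\Big\},\qquad
\operatorname{Gap}(P)=\inf_f\frac{\langle f,(I-P)f\rangle_\pi}{\operatorname{Var}_\pi f}.
$$
The function $\alpha$ is continuous. Taking $f$ to be the indicator of a small ball gives
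$$
\operatorname{Gap}(P)\le\inf_x\alpha(x). \tag{1}
$$
Also, $P^t(x,\cdot)$ is at total variation distance at least $(1-\alpha(x))^t$ from $\pi$.

For normal increments $P$ is a positive operator (Baxendale, 2005, Lemma 3.1). Hence any initial distribution $\mu\le K\pi$ satisfies
$$
\|\mu P^t-\pi\|_{TV}\le\sqrt K\,(1-\operatorname{Gap}(P))^t. \tag{2}
$$
A positive gap then gives geometric convergence from every point, because the law of the first accepted move is bounded by a multiple of $\pi$.

If $\beta$ has density $\pi_\beta$ and $h$ is a diffeomorphism, then $\gamma=h(\beta)$ has density
$$
\pi_\gamma(\gamma)=\pi_\beta(h^{-1}(\gamma))\,|\det\nabla h^{-1}(\gamma)|.
$$
We write $P_\beta$ and $P_\gamma$ for the two Metropolis kernels. The following is a form of the conductance bound of Andrieu et al. (2024). We include the proof to record the dependence on $\alpha_0$.

**Theorem 1.** *Let $\pi_\beta$ be positive and log-concave with $\mathrm E|\beta|\le R$, and let $h$ be a 1-Lipschitz diffeomorphism, possibly the identity. Let $P_\gamma$ have increments $\sigma Z$ with $\sigma\le R$. If $\alpha\ge\alpha_0$ everywhere, then $\operatorname{Gap}(P_\gamma)\ge c\alpha_0^4\sigma^2/R^2$.*

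*Proof.* For every measurable partition $S_1,S_2,S_3$ of $\mathbb R^m$,
$$
\pi_\beta(S_3)\ge cR^{-1}\operatorname{dist}(S_1,S_2)\,\pi_\beta(S_1)\,\pi_\beta(S_2)
$$
(Kannan et al., 1995; Lovász and Vempala, 2007). Since $h$ is 1-Lipschitz, $\pi_\gamma$ satisfies the same inequality.

Suppose $|x-x'|\le\alpha_0\sigma$ and $\pi_\gamma(x)\ge\pi_\gamma(x')$. Both $P_\gamma(x,\cdot)$ and $P_\gamma(x',\cdot)$ dominate the measure with density
$$
\min\{q(z-x),q(z-x')\}\min\{1,\pi_\gamma(z)/\pi_\gamma(x)\}.
$$
Its mass is at least $\alpha_0-|x-x'|/(2\sigma)\ge\alpha_0/2$.

Given $S$ with $\pi_\gamma(S)\le1/2$, let $S_1$ and $S_2$ consist of the points of $S$ and $S^c$, respectively, that cross to the other set with probability less than $\alpha_0/4$. By the preceding paragraph, $\operatorname{dist}(S_1,S_2)\ge\alpha_0\sigma$. If $S_1$ and $S_2$ each carry at least half the mass of their set, then the remainder $S_3$ has mass at least $c\alpha_0\sigma\pi_\gamma(S)/R$. Otherwise it has mass at least $\pi_\gamma(S)/2$. By reversibility, the stationary flow out of $S$ is at least $\alpha_0\pi_\gamma(S_3)/8$. The conductance is thus at least $c\alpha_0^2\sigma/R$, and Cheeger's inequality (Lawler and Sokal, 1988) finishes the proof. □

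## 3 Cost of the Variable Transformation Method

### 3.1 Densities and Transformations

We say that a positive continuous density $\pi_\beta$ has *polyhedral tails with $k$ pieces* if there are $a_1,\dots,a_k\in\mathbb R^m$ such that
$$
F(\beta)=\max_i a_i^T\beta>0\ \text{ for }\beta\ne0,\qquad
\sup_\beta|\log\pi_\beta(\beta)+F(\beta)|<\infty. \tag{3}
$$
Then $k>m$, and $K=\{F\le1\}$ is a polytope with the origin in its interior. Put
$$
L=\log(ek/m),\qquad \mathcal I(\beta)=\{i:a_i^T\beta=F(\beta)\}.
$$

A transformation is *regular coordinatewise* if $h^{-1}(\gamma)_j=g_j(\gamma_j)$, where each $g_j$ is a $\mathcal C^1$ bijection of $\mathbb R$ with $g_j'>0$ and, as $|x|\to\infty$,
$$
g_j'(x)\to\infty,\qquad \frac{g_j'(x+z)}{g_j'(x)}\to1\ \text{ uniformly for bounded }z. \tag{4}
$$
The *quadratic transformation* of Johnson and Geyer (2010) takes every $g_j$ to be
$$
g(x)=\begin{cases}x^3/3+x&\text{if }|x|\le1\\ \operatorname{sign}(x)(x^2+1/3)&\text{if }|x|>1.\end{cases} \tag{5}
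$$
It satisfies (4), and also $g'\ge1$, $|g''|\le2$ and $|g''/g'|\le1$.

The *isotropic transformation of degree $p>2$* of Johnson and Geyer (2012) is
$$
h^{-1}(\gamma)=\beta_0+f(|\gamma|)\frac{\gamma}{|\gamma|},\qquad f(x)=x+(x-R)_+^p, \tag{6}
$$
with tuning constants $\beta_0\in\mathbb R^m$ and $R\ge0$.

### 3.2 Supporting Lemmas

The first lemma says that if a cone has a wide polar cone, then each of its vectors is close to a combination of few generators. It is an approximate Carathéodory theorem in the spirit of Maurey's (see Pisier, 1981), with a solid angle in place of a bound on the coefficients. The link between projections and face dimensions is due to Meyer and Woodroofe (2000); see also Amelunxen et al. (2014). Milo (2026) uses projections onto faces to bound the mean width of polytopes with few facets.

**Lemma 1.** *Let $N$ be the convex cone generated by finitely many vectors $b_i$, and suppose $\Pr(b_i^TZ\le0\text{ for all }i)\ge e^{-\ell}$ with $\ell>0$. For every $p\ge1$ and nonzero $u\in N$, there is a linear combination $v$ of at most $80p^2\ell$ of the $b_i$ with $|v-u|<|u|/(2p)$.*

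*Proof.* We may assume $|u|=1$. Let $N^\circ=\{z:b_i^Tz\le0\text{ for all }i\}$ and $\rho=\operatorname{dist}(Z,N^\circ)$. The Gaussian concentration inequality of Maurey (1991) states that $\mathrm Ee^{\rho^2/4}\le1/\Pr(Z\in N^\circ)$. By Jensen's inequality, $\mathrm E\rho^2\le4\ell$.

Let $\Pi$ be the nearest-point projection onto $N$, and put
$$
t=18p^2\sqrt\ell,\qquad X=\Pi(tu+Z),\qquad S=\mathrm E\,Z^TX.
$$
By Moreau's decomposition, $|\Pi z|=\operatorname{dist}(z,N^\circ)$ and $z-\Pi z\in N^\circ$ for every $z$. Hence $|X|\le t+\rho$ and $Z^TX\le\rho|X|$, so
$$
S\le2t\sqrt\ell+4\ell\le40p^2\ell. \tag{7}
$$
Since $tu\in N$, the projection satisfies $(tu+Z-X)^T(tu-X)\le0$. This says $|X-tu|^2\le Z^T(X-tu)$, and therefore $\mathrm E|X-tu|^2\le S$.

Let $d$ be the dimension of the face of $N$ that contains $X$ in its relative interior. The set of points that project into the relative interior of a given face is convex, and on it $\Pi$ agrees with orthogonal projection onto the span of that face. Thus $\operatorname{div}\Pi(tu+Z)=d$ almost surely. As $\Pi$ is Lipschitz, Gaussian integration by parts gives $\mathrm Ed=S$.

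By (7), some outcome satisfies $d+|X-tu|^2\le80p^2\ell$. For this outcome take $v=X/t$. A face is generated by the $b_i$ that it contains, so $v$ is a linear combination of $d$ of them. Finally, $|v-u|^2\le80/(324p^2)<1/(4p^2)$. □

The second lemma finds a direction that has no such approximation. It uses only signs, which no positive diagonal matrix can change.

**Lemma 2.** *Let $a_1,\dots,a_k\in\mathbb R^m$ with $k>m$. There is an $s\in\{-1,1\}^m$ such that $|Dv-s|\ge\sqrt m/2$ for every positive diagonal matrix $D$ and every linear combination $v$ of at most $m/(100L)$ of the $a_i$.*

*Proof.* Let $d=\lfloor m/(100L)\rfloor$. If $d=0$, then $v=0$ and any $s$ will do, so assume $d\ge1$.

Define the pattern of $v$ to have $j$th entry $1$ if $v_j>0$ and $-1$ otherwise. As $v$ ranges over a subspace of dimension at most $d$, the sets $\{j:v_j>0\}$ form a class of Vapnik–Chervonenkis dimension at most $d$. By the lemma of Sauer (1972), the subspace has at most $(em/d)^d$ patterns. At most $(ek/d)^d$ subspaces need be considered. With $x=d/m$, the total number of patterns is therefore at most
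$$
\exp\big\{mx\big(L+1+2\log(1/x)\big)\big\}.
$$
The exponent is increasing in $x\in(0,1]$. Since $x\le1/(100L)$ and $\log L\le L-1$, it is at most $m(2+2\log100)/100<m/8$.

By Hoeffding's inequality, a uniformly random $s$ differs from a given pattern in fewer than $m/4$ places with probability at most $e^{-m/8}$. So some $s$ differs from each pattern in at least $m/4$ places. In each such place, $|(Dv)_j-s_j|\ge1$. □

The third lemma bounds acceptance probabilities by solid angles.

**Lemma 3.** *Let $\pi_\beta$ satisfy (3). Let $\gamma^t$ be points with $\beta^t=h^{-1}(\gamma^t)\ne0$, and put $G_t=\nabla h^{-1}(\gamma^t)$. Suppose that, as $t\to\infty$, the least singular value of $G_t$ tends to infinity and $G_t^{-1}\nabla h^{-1}(\gamma^t+z)\to I$ uniformly for bounded $z$. If*
$$
\Pr\big(a_i^TG_tZ\le0\text{ for all }i\in\mathcal I(\beta^t)\big)\le\omega
$$
*for all large $t$, then $\limsup_t\alpha(\gamma^t)\le\omega$ for every spherically symmetric proposal density.*

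*Proof.* For fixed $\xi$ we have $h^{-1}(\gamma^t+\xi)=\beta^t+G_t\eta_t$ with $\eta_t\to\xi$, and the ratio of the Jacobian determinants tends to 1. By (3), for large $t$,
$$
\frac{\pi_\gamma(\gamma^t+\xi)}{\pi_\gamma(\gamma^t)}\le K_0\exp\Big\{-\max_{i\in\mathcal I(\beta^t)}a_i^TG_t\eta_t\Big\}, \tag{8}
$$
where $K_0$ depends only on $\pi_\beta$. The $a_i$ with $i\in\mathcal I(\beta^t)$ are nonzero, so the lengths $|G_t^Ta_i|$ tend to infinity. Let $b_{it}=G_t^Ta_i/|G_t^Ta_i|$, fix $\delta>0$, and let
$$
E_t=\{\xi:b_{it}^T\xi>\delta\text{ for some }i\in\mathcal I(\beta^t)\}.
$$
The ratio (8), multiplied by the indicator of $E_t$, tends to 0 for every $\xi$. By dominated convergence, $\limsup\alpha(\gamma^t)\le\limsup\Pr(\xi\notin E_t)$.

By spherical symmetry, $\xi$ and $Z$ give the same probability to each cone, and each $b_{it}^T\xi$ has the law of $\xi_1$. Hence $\Pr(\xi\notin E_t)\le\omega+k\Pr(0<\xi_1\le\delta)$. Now let $\delta\downarrow0$. □

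### 3.3 Polytopes with few facets have a sharp vertex

**Theorem 2.** *Let $a_1,\dots,a_k\in\mathbb R^m$ with $k>m$. There is an $s\in\{-1,1\}^m$ with the following property. Let $D$ be any positive diagonal matrix, let $B$ be any matrix with condition number at most $p$, and suppose $D^{-1}s$ lies in the convex cone generated by $\{a_i:i\in\mathcal I\}$. Then*
$$
\Pr\big(a_i^TDBZ\le0\text{ for all }i\in\mathcal I\big)\le\exp\Big\{-\frac{m}{8000p^2L}\Big\}.
$$
*In particular, every $m$-dimensional polytope with $k$ facets has a vertex whose solid angle, as a fraction of the whole sphere, is at most $\exp\{-m/(8000L)\}$.*

*Proof.* Take $s$ from Lemma 2, and suppose the inequality fails. Apply Lemma 1 with $b_i=B^TDa_i$ for $i\in\mathcal I$, with $u=B^Ts$, and with $\ell=m/(8000p^2L)$. This gives a linear combination $v$ of at most $m/(100L)$ of the $a_i$ such that
$$
|B^T(Dv-s)|<|B^Ts|/(2p).
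$$
Since $B$ has condition number at most $p$, it follows that $|Dv-s|<\sqrt m/2$. This contradicts Lemma 2.

For the last statement, let the $a_i$ be the outward facet normals and take $D=B=I$. At a vertex that maximizes $s^T\beta$, the normals of the incident facets generate a cone containing $s$. □

### 3.4 Spectral Gap of a Random Walk for the Transformed Density

**Theorem 3.** *Let $\pi_\beta$ have polyhedral tails with $k$ pieces, and let the proposal density be spherically symmetric.*

*(a) For every regular coordinatewise transformation,*
$$
\operatorname{Gap}(P_\gamma)\le\inf_\gamma\alpha(\gamma)\le\exp\Big\{-\frac{m}{8000\log(ek/m)}\Big\}.
$$

*(b) For every isotropic transformation (6), the same holds with $8000p^2$ in place of $8000$.*

*Proof.* Let $s$ be given by Theorem 2. By (1), it suffices to bound $\inf\alpha$.

(a) Write $h_j=g_j^{-1}$. By (4), $h_j'(x)\to0$ as $|x|\to\infty$. For $t>0$, let $\beta^t$ maximize
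$$
\Lambda(\beta)=\sum_js_jh_j(\beta_j)
$$
over the intersection of $tK$ with the orthant $\{s_j\beta_j\ge0\text{ for all }j\}$.

We first show that every $|\beta^t_j|\to\infty$. Choose $\varepsilon>0$ with $\varepsilon s\in K$. The point $t\varepsilon s$ is feasible, so the derivative of $\Lambda$ at $\beta^t$ in the direction of that point is nonpositive:
$$
\sum_jh_j'(\beta_j^t)\big(\varepsilon-|\beta_j^t|/t\big)\le0. \tag{9}
$$
A negative term has $|\beta_j^t|>\varepsilon t$, and $|\beta_j^t|/t$ is bounded. So the sum of the negative terms tends to 0. If some coordinate stayed bounded along a sequence $t\to\infty$, its term would stay above a positive constant, contradicting (9).

For large $t$, the orthant constraints are therefore inactive. Put $\gamma^t=h(\beta^t)$ and $G_t=\operatorname{diag}(g_j'(\gamma^t_j))$. The gradient $\nabla\Lambda(\beta^t)=G_t^{-1}s$ lies in the normal cone of $tK$ at $\beta^t$. It is nonzero, so $F(\beta^t)=t$, and that cone is generated by $\{a_i:i\in\mathcal I(\beta^t)\}$. Theorem 2 with $D=G_t$ and $B=I$ gives
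$$
\Pr\big(a_i^TG_tZ\le0\text{ for all }i\in\mathcal I(\beta^t)\big)\le e^{-m/(8000L)}.
$$
Since every $|\gamma^t_j|\to\infty$, condition (4) gives the other hypotheses of Lemma 3, and (a) follows.

(b) Condition (3) is unchanged by translation, so assume $\beta_0=0$. Let $v$ be the unit vector in the direction of a maximizer of $s^T\beta$ over $K$. Then $s$ lies in the cone generated by $\{a_i:i\in\mathcal I(v)\}$. Take $\gamma^t=tv$, so that $\mathcal I(\beta^t)=\mathcal I(v)$. Uniformly for bounded $z$,
$$
t^{1-p}\,\nabla h^{-1}(tv+z)\to I+(p-1)vv^T.
$$
Thus the conditions on $G_t$ in Lemma 3 hold, and the condition number of $G_t$ tends to $p$. Apply Theorem 2 with $D=I$, $B=G_t$ and any $p'>p$. Then apply Lemma 3 and let $p'\downarrow p$. □

We have not tried to optimize the constant 8000. The theorem allows any affine change of $\beta$ before the transformation, since (3) is preserved. Part (a) also allows any rescaling of the individual coordinates afterwards. It does not cover general proposal covariances, or maps of exponential growth, which violate (4).

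## 4 Application to Multinomial Logit Regression

### 4.1 The Model

We use the model of Johnson and Geyer (2010, Section 4). Let $M$ be a $k\times m$ model matrix whose columns, together with the vector $\mathbf 1$ of ones, are linearly independent. Let $y_1,\dots,y_k>0$ be the observed counts plus the prior counts, and let $n=\sum y_i$. The posterior density is proportional to $e^{-U}$, where
$$
U(\beta)=n\log\sum_ie^{M_{i\cdot}\beta}-y^TM\beta=n\log\sum_ie^{a_i^T\beta/n},\qquad a_i=nM_{i\cdot}^T-M^Ty. \tag{10}
$$
The function $U$ is convex, and
$$
F\le U\le F+n\log k. \tag{11}
$$
Since $\sum y_ia_i=0$, the inequality $F(\beta)\le0$ forces every $a_i^T\beta=0$. Then $M\beta$ is a multiple of $\mathbf 1$, so $\beta=0$. Thus (3) holds, and Theorem 3 gives the following.

**Theorem 4.** *For every posterior (10) and every spherically symmetric proposal density, the quadratic transformation gives $\operatorname{Gap}(P_\gamma)\le e^{-m/(8000L)}$. The isotropic transformation of degree $p$ gives $\operatorname{Gap}(P_\gamma)\le e^{-m/(8000p^2L)}$.*

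This concerns a single table. For several independent tables that share $\beta$, condition (3) still holds, but the number of pieces can be exponential in $m$, and then the bound says little.

We will need one moment estimate. Convexity gives $U(\beta)\le U(0)+\beta^T\nabla U(\beta)$, and integration by parts gives $\mathrm E\,\beta^T\nabla U(\beta)=m$. With (11), this yields
$$
\mathrm E\,F(\beta)\le m+n\log k. \tag{12}
$$

### 4.2 The Untransformed Algorithm

Let $A$ be the matrix with rows $a_i^T$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be its extreme singular values, and put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $y_*=\min y_i$. The linear reparametrization that replaces $M$ by $M(A^TA)^{-1/2}$ makes $\kappa=1$. Theorem 4 applies to that model matrix too.

**Theorem 5.** *With increments $\sigma Z$, where $\sigma^2=n/(m\lambda_{\max}^2)$, the untransformed algorithm is geometrically ergodic and*
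$$
\operatorname{Gap}(P_\beta)\ge\frac{c\,y_*^2}{\kappa^2mn(m+n\log k)^2}.
$$
*If every $y_i\ge1$, then $\operatorname{Gap}(P_\beta)\ge c/(\kappa^2mn^3\log^2k)$.*

*Proof.* The Hessian of $U$ is $1/n$ times the covariance matrix of a distribution on the $a_i$. It is therefore at most $\lambda_{\max}^2I/n$, and
$$
U(\beta\pm\sigma Z)-U(\beta)\le\pm\sigma Z^T\nabla U(\beta)+|Z|^2/(2m).
$$
For at least one of the two signs the linear term is nonpositive. Hence $\alpha\ge\frac12\mathrm Ee^{-|Z|^2/(2m)}\ge\frac12e^{-1/2}$.

Next, since $\sum y_ia_i=0$,
$$
\lambda_{\min}|\beta|\le\frac1{y_*}\sum_iy_i|a_i^T\beta|=\frac2{y_*}\sum_iy_i(a_i^T\beta)_+\le\frac{2n}{y_*}F(\beta).
$$
By (12), we may take $R=2n(m+n\log k)/(y_*\lambda_{\min})$ in Theorem 1. The condition $\sigma\le R$ follows from $y_*\le n/2$ and $(m+n\log k)^2\ge4mn\log2$. This proves the first bound. For the second, $y_*\ge1$ implies $m<k\le n$. □

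Theorems 4 and 5 together give the comparison stated in the Introduction.

### 4.3 Sharpness of the Exponent

**Theorem 6.** *Let $2m\le k\le2^m$, let $n\ge1$, and let every $y_i=n/k$. There is a $k\times m$ model matrix for which the quadratic transformation, with increments $Z/(m\sqrt n)$, gives*
$$
\operatorname{Gap}(P_\gamma)\ge\frac{c}{nm^5}\,e^{-9m/L}.
$$

*Proof.* Put $b=\lfloor\log_2(k/m)\rfloor$, so that $1\le b\le m$ and $L\le3b$. Divide the coordinates into $N=\lceil m/b\rceil$ blocks $J_1,\dots,J_N$ of size at most $b$. For each block, include as rows of $M$ all vectors with entries $\pm1$ on that block and 0 elsewhere. This uses at most $m2^b\le k$ rows. Let the remaining $k'$ rows be zero.

The columns of $M$ are orthogonal to each other and to $\mathbf 1$, so $M^Ty=0$ and
$$
U(h^{-1}(\gamma))=n\log\Big(k'+\sum_{l=1}^N\exp\sum_{j\in J_l}\psi(\gamma_j)\Big),\qquad\psi=\log(2\cosh g).
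$$
The second derivative $\psi''=(g')^2/\cosh^2g+g''\tanh g$ is bounded.

Call an increment $\xi$ good if $\sum_{j\in J_l}\psi'(\gamma_j)\xi_j\le0$ for every $l$. A good increment raises $U\circ h^{-1}$ by at most $Cn|\xi|^2$. Because $|g''/g'|\le1$, it changes the log Jacobian by at most $\sum|\xi_j|$. It is thus accepted with probability at least
$$
w(\xi)=\exp\Big\{-Cn|\xi|^2-\sum_j|\xi_j|\Big\}.
$$
Both $w$ and the law of $\xi$ are invariant under changing the sign of a block, and at least one of the $2^N$ sign changes of any $\xi$ is good. By Jensen's inequality, $\alpha\ge2^{-N}\mathrm Ew(\xi)\ge c2^{-N}$.

Here $F(\beta)\ge n\max_j|\beta_j|$, so (12) gives $\mathrm E|\beta|\le2m^{3/2}$. The map $h$ is 1-Lipschitz because $g'\ge1$. Theorem 1 now gives $\operatorname{Gap}(P_\gamma)\ge c16^{-N}/(nm^5)$. Finally, $N\le3m/L+1$ and $3\log16<9$. □

So whenever $m/L$ is large compared with $\log(mn)$, the best gap attainable with the quadratic transformation, over all models, data with total $n\ge1$ and spherically symmetric proposals, is $\exp\{-\Theta(m/L)\}$.

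### 4.4 The Saturated Model

Particular models can be much slower than Theorem 4 requires. In the saturated model with a baseline category, $k=m+1$ and the rows of $M$ are $e_1^T,\dots,e_m^T,0$. With equal counts,
$$
F(\beta)=n\Big\{\max(0,\beta_1,\dots,\beta_m)-\frac1k\sum_j\beta_j\Big\}.
$$

**Theorem 7.** *For the saturated model with equal counts, the quadratic transformation and any spherically symmetric proposal density,*
$$
\operatorname{Gap}(P_\gamma)\le\frac{(m+1)\,\Gamma(m/2)}{2\,(m-1)!\,\{(m+2)\pi\}^{m/2}}=e^{-(1+o(1))m\log m}.
$$

*Proof.* Apply Lemma 3 with $\gamma^t=t\mathbf 1$ and $G_t=2tI$. The relevant cone is $\{z:z_j\le k^{-1}\sum_lz_l\text{ for all }j\}$. It is the image of the nonnegative orthant under $z=-(I+\mathbf 1\mathbf 1^T)w$. This map multiplies volumes by $m+1$, and it satisfies $|z|^2\ge(m+2)(\sum w_j)^2$. The normal probability of the cone is therefore at most
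$$
\frac{m+1}{(2\pi)^{m/2}}\int_0^\infty\frac{x^{m-1}}{(m-1)!}\,e^{-(m+2)x^2/2}\,dx,
$$
which equals the stated bound. The asymptotic form follows from Stirling's formula. □

For ten categories ($m=9$), the bound is about $1.7\times10^{-10}$.

The spectral gap is a worst-case quantity, and the points used so far lie on special ridges. The last theorem shows that the transformed chain is also slow when it is not started on a ridge.

**Theorem 8.** *Take the saturated model with every $y_i=1$, the quadratic transformation, and increments $\sigma Z$ for any $\sigma>0$. Let $r\ge m^2\max(\sigma,1/\sigma)$. Start the chain at a point of $[-2r,2r]^m$ that has at least $m/5$ coordinates in $[r,2r]$. Then $\max_j\gamma_j\ge r/2$ throughout the first $\exp(m^{1/4})$ iterations, with probability tending to 1 as $m\to\infty$, uniformly in $\sigma$, $r$ and the starting point.*

*Proof.* The idea is that, until acceptance becomes very rare, the largest coordinate falls much faster than the average of the initially large coordinates. It cannot fall below that average, so acceptance must become very rare while the average has hardly moved.

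Assume throughout that $m$ is large, and put
$$
\ell=m^{1/4},\qquad\Delta=m^{-3/10},\qquad\delta=m^{-1/3},\qquad T=\lfloor e^\ell\rfloor.
$$
Let $J$ be the set of coordinates that start in $[r,2r]$, and let a bar denote an average over $J$. Write $X=\max_j\gamma_j$ and $V=F(h^{-1}(\gamma))/k$. When $X>0$,
$$
V=g(X)-\frac1k\sum_jg(\gamma_j).
$$
Call a state *outer* if $X\ge r/2$ and $V\le10r^2$. At an outer state, $g'(X)=2X\ge r$. The initial state is outer, with $V\le2g(2r)\le9r^2$.

A step draws $Z$ and an independent standard exponential variable $E$. It proposes $\gamma'=\gamma+\sigma Z$ and accepts when $\log\pi_\gamma(\gamma)-\log\pi_\gamma(\gamma')\le E$. Let $X'$ and $V'$ be the values at $\gamma'$, and put $W=(X'-X)/\sigma$. Call the step *ordinary* if
$$
\max_j|Z_j|\le\sqrt m,\qquad E\le m,\qquad|\bar Z|\le\delta,\qquad\Big|\frac1k\sum_jg'(\gamma_j)Z_j\Big|\le\frac\delta2g'(X).
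$$

*Step 1: steps are almost always ordinary.* We have $(g')^2\le4|g|+4$, and at an outer state
$$
\sum_j|g(\gamma_j)|\le mg(X)+\sum_j\{g(X)-g(\gamma_j)\}\le mg(X)+kV.
$$
Hence $\sum_jg'(\gamma_j)^2\le Cm\,g'(X)^2$. By normal and exponential tail bounds, a step from an outer state fails to be ordinary with probability at most $C\exp(-cm^{1/3})$.

*Step 2: the acceptance rule.* Consider an ordinary step from an outer state. Then $|W|\le\sqrt m$, so $X'>0$. Taylor's theorem with $|g''|\le2$, together with $\sigma\le r/m^2$, gives
$$
|V'-V-\sigma g'(X)W|\le\tfrac12\delta\sigma g'(X)+2\sigma^2m\le\tfrac34\delta\sigma g'(X). \tag{13}
$$
By (11) and $|g''/g'|\le1$,
$$
\log\pi_\gamma(\gamma)-\log\pi_\gamma(\gamma')=k(V'-V)+\theta,\qquad|\theta|\le k\log k+\sigma m^{3/2}.
$$
Since $\sigma r\ge m^2\max(\sigma,1)$, we have $|\theta|+E\le k\sigma r/m$. So the step is rejected if $V'-V>\sigma r/m$, and accepted if $V'-V\le-\sigma r/m$. Also $\sigma r/m\le\delta\sigma g'(X)/4$. Combining these facts with (13), the step

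- is rejected if $W>\delta$;
- is accepted if $W\le-\delta$;
- raises $V$ by at most $\sigma r/m$.

*Step 3: comparison of two probabilities.* Let $\Phi$ be the standard normal distribution function, and put $\varphi=-\log\Phi$ and $d_j=(X-\gamma_j)/\sigma\ge0$. Given the current state,
$$
\Psi(w):=-\log\Pr(W\le w)=\sum_j\varphi(d_j+w).
$$
For $x\ge-1$, the lower bound on Mills' ratio and $\varphi\ge1-\Phi$ give $|\varphi'(x)|\le C(2+x)\varphi(x)$. For $x\ge\log m$, we have $|\varphi'(x)|\le1/m$. Therefore $|\Psi'|\le C(\log m)(1+\Psi)$ on $[-1,\infty)$.

If $\Psi(\delta)\le2\ell$, it follows that
$$
\Psi(-\Delta)-\Psi(\delta)\le(1+2\ell)\big(e^{2C\Delta\log m}-1\big)\le\log2,
$$
because $\ell\Delta\log m\to0$. Hence, at every state,
$$
\Pr(W\le\delta)\le2\Pr(W\le-\Delta)+e^{-2\ell}. \tag{14}
$$

*Step 4: counting steps.* Stop after the first step that is not ordinary or that ends at a state that is not outer, and in any case after $T$ steps. Among the steps taken, let $N$ count those with $W\le\delta$, and let $N'$ count those with $W\le-\Delta$. Summing (14) gives $\mathrm EN\le2\,\mathrm EN'+1$.

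The quantity $(X-\bar\gamma)/\sigma$ is always nonnegative, and initially it is at most $r/\sigma$. An accepted step changes it by $W-\bar Z$. By Step 2, an ordinary step changes it by at most
$$
2\delta\,1\{W\le\delta\}-\Delta\,1\{W\le-\Delta\}.
$$
All steps except possibly the last are ordinary, so $\Delta(N'-1)\le r/\sigma+2\delta N$. Since $\delta/\Delta\to0$ and $r/\sigma\ge m^2$, the two inequalities give $\mathrm EN\le3r/(\sigma\Delta)$.

By Markov's inequality and Step 1, with probability at least
$$
1-6\delta/\Delta-CT\exp(-cm^{1/3})=1-o(1),
$$
all steps taken are ordinary and $N<r/(2\sigma\delta)$. On this event at most $N$ steps are accepted, so at the stopping time
$$
X\ge\bar\gamma\ge r-\sigma\delta N>r/2,\qquad V\le9r^2+N\sigma r/m\le10r^2.
$$
The final state is thus outer. So the process stopped only because it reached time $T$, and all its states were outer. □

A uniformly distributed point of $[-2r,2r]^m$ satisfies the hypothesis of Theorem 8 with probability tending to 1. Under this posterior each $\beta_j$ is standard logistic, so $\{\max_j\gamma_j\ge r/2\}$ has probability at most $me^{-r^2/4}$. From the uniform start, the transformed chain is therefore at total variation distance $1-o(1)$ from its target after $\lfloor\exp(m^{1/4})\rfloor$ iterations.

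Now give the algorithm of Theorem 5 the same initial distribution of $\beta$. Here $\kappa^2=k$ and $\int e^{-U}=1/m!$. By (11), $g'\ge1$ and the initial bound $V\le9r^2$, that distribution is at most $e^{10kr^2}$ times the posterior. By (2) and Theorem 5, the untransformed chain is within distance $1/4$ of the posterior after $Cr^2m^6\log^2m$ iterations. When $r$ is polynomial in $m$, the untransformed algorithm thus converges in polynomial time from this start, and the transformed one does not.
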